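# SOLVING LINEAR SYSTEMS WITH A FIXED NUMBER OF PARAMETERS BACKWARD STABLY IN NEARLY QUADRATIC TIME AFTER ONE REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dense linear systems $(T_0+x_1T_1+\dots+x_kT_k)z=b$ of order $n$ that must be solved for many values of $x$ and $b$. For $k=1$ a Hessenberg reduction lowers the cost of each solve to $O(n^2)$, but for $k\ge2$ no such condensed form exists in general. We show that for every fixed $k$ there is a randomized polynomial-time reduction after which, with probability at least $1-\varepsilon$, all these systems can be solved with normwise backward error $\varepsilon$ in $n^2\,\mathrm{polylog}(n/\varepsilon)$ bit operations each, on a random access machine. No assumption on conditioning, rank or genericity is needed. Up to logarithmic factors, the reduced form has size $n^2$ for $k=2$ and at most $n^{(k+5)/3}$ for larger $k$. This covers the systems of the implicit determinant method for the $H_\infty$-norm with any number of inputs. With a much larger, but still polynomial, table we also evaluate the $H_\infty$-norm of a system with $k$ parameters, capped at $1/\varepsilon$, in polylogarithmic time at a parameter value within $\varepsilon$ of the requested one.

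**Key words.** parameterized linear systems, staircase form, backward stability, $H_\infty$-norm, operator scaling

**AMS subject classifications.** 65F05, 65Y20, 15A22, 93B40

## 1. Introduction.

Many computations in systems and control require a long sequence of linear solves with matrices that differ only in a few scalars. Consider

$$T(x)z=b,\qquad T(x)=T_0+x_1T_1+\dots+x_kT_k, \tag{1.1}$$

where $T_0,\dots,T_k\in\mathbb C^{n\times n}$ are given in advance. For $k=1$ one reduces the pencil once to Hessenberg–triangular form [21]. Every later system is then solved backward stably in $O(n^2)$ operations. Frequency response computations rest on this principle [20, 25, 7].

The $H_\infty$-norm $\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega))$ of a stable transfer matrix $G(s)=C(sI-A)^{-1}B+D$, with $\nu$ states and $p$ inputs, leads to $k=2$. Freitag, Spence, and Van Dooren [14] compute it by Newton's method, solving in each step linear systems with a bordered version of

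$$\mathcal H(\gamma,\omega)=\begin{bmatrix}0&A-i\omega I&B\\ A^H+i\omega I&C^HC&C^HD\\ B^H&D^HC&D^HD-\gamma^2I\end{bmatrix}. \tag{1.2}$$

This matrix is affine in $(\gamma^2,\omega)$. After one staircase reduction their solves cost $O(p(2\nu+p)^2)$ operations. The gain disappears when $p$ is comparable to $\nu$, as it is for the distance to instability. Delays and design parameters increase $k$ further.

Better constant transformations cannot close this gap. Suppose that $PT_iQ$ vanishes below the $w$th subdiagonal for $i=0,1,2$, with $P$ and $Q$ nonsingular. These are $3(n-w)(n-w-1)/2$ conditions, and they involve $P$ and $Q$ only through two flags, which have $n(n-1)$ degrees of freedom. For a generic triple this forces $w\ge0.18n-1$.

Krylov methods based on linearization handle nonlinear dependence on one parameter [17]. For several parameters, the available methods use low-rank tensors or snapshots [19, 12], and their success depends on how compressible the solution is as a function of $x$. Symbolic methods [10] describe the exact solution for all parameter values. For an arbitrary dense family and a stable solution, the standard bound remains that of a new factorization. This is $O(n^3)$, or $O(n^{2.372})$ with fast matrix multiplication [2]; a recent preprint lowers the exponent to $9/4$ [23].

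In this paper we prove that the nearly quadratic cost and the backward stability of the one-parameter case extend to every fixed $k$, after a randomized polynomial-time reduction (Theorem 2.1). The bound counts bit operations, holds for all $x$ and $b$ simultaneously, and does not need fast matrix multiplication. For $k=2$ the reduced form is no larger than the input, up to logarithmic factors. We are not aware of an earlier backward stable method with these properties.

The proof writes $T(x)^{-1}$, up to a tiny error, as a rational matrix of degree about $n/s$ plus a matrix of rank $s$. For one parameter and in exact arithmetic, this reflects the familiar fact that $s$ generic inputs give controllability indices of about $n/s$; compare [26]. The main difficulty is numerical, because quotients of polynomials of high degree can be exponentially large and exponentially sensitive. We control them by a change of polynomial basis related to Forster's transform [13] and to operator scaling [16]. We also use random regularization [24], the matrix Laplace transform method [1], barycentric spanners [3], and, for $k\ge3$, the modular tables of Kedlaya and Umans [18].

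The paper is organized as follows. Section 2 states the main theorem and reduces it to well-conditioned systems on a grid. Section 3 constructs the decomposition of the inverse, and section 4 turns it into a multilevel solver. Section 5 returns to the $H_\infty$-norm and shows what can be achieved with much larger tables.

## 2. Reformulation of the problem.

In this section we state the main result and remove singular matrices from the problem.

We fix $k\ge2$, let $n\ge2$ and $0<\varepsilon\le1/2$, and put $L=\lceil\log_2(n/\varepsilon)\rceil$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. Costs are bit operations on a random access machine, and only $O(L^2)$ binary digits of each input number are read.

We also fix $\theta\in(2,3]$ such that $n\times n$ matrices of $\beta$-bit integers can be multiplied in $n^\theta(\beta\log n)^{O(1)}$ bit operations. The classical choice $\theta=3$ is allowed. Implied constants depend only on $k$ and $\theta$, and $\tilde O$ hides a fixed power of $L$.

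**THEOREM 2.1.** *Let $\|T_i\|\le1$ for $i=0,\dots,k$. A randomized algorithm computes, in $(nL)^{O(1)}$ bit operations, a reduced form that has the following property with probability at least $1-\varepsilon$. For every $x\in\mathbb C^k$ with all $|x_i|\le1$ and every unit vector $b$, a deterministic algorithm computes from the reduced form, in $\tilde O(n^2)$ bit operations, a vector $z$ such that*

$$(T(x)+E)z=b,\qquad \|E\|\le\varepsilon .$$

*The reduced form occupies*

(a) *$\tilde O(n^2)$ bits if $k=2$;*

(b) *$\tilde O(n^{2+(k-1)(1-2/\theta)})$ bits if $k\ge3$, which is $\tilde O(n^{(k+5)/3})$ for $\theta=3$.*

The normalization is no restriction. Put $x_0=1$, scale each nonzero $T_i$ to norm about one, and divide (1.1) by the number $x_i\|T_i\|$ of largest modulus. With $k+1$ reductions, one for each choice of $i$, we obtain a backward error $O(\varepsilon)\max_i|x_i|\|T_i\|$ for all $x\in\mathbb C^k$.

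Let $\tau$ be a negative power of two, to be fixed below. We call a random number *uniform* if it is uniformly distributed on $\{0,\tau,2\tau,\dots,1-\tau\}$. A uniform vector or matrix has independent uniform entries. A uniform number $g$ satisfies

$$\Pr(|g-a|<\tau)\le2\tau\qquad\text{for all }a\in\mathbb C. \tag{2.1}$$

**LEMMA 2.2.**

(a) *If $W$ is fixed and $\Xi$ is uniform, both $s\times s$, then $\|(W+\Xi)^{-1}\|\le s/\tau$ except with probability $3s^2\tau$.*

(b) *If $M\in\mathbb C^{r\times s}$ has rank $s$ and $\Omega$ is a uniform $s\times r$ matrix, then $\sigma_{\min}(\Omega M)\ge\tau\sigma_{\min}(M)/(rs)$ except with probability $3s^2\tau$.*

(c) *Let $f$ have degree less than $d$ in each of $k$ variables, and let $|f|$ be the largest modulus of its coefficients. If $|a_i|\le1$, $0<h\le1$, and $\zeta$ is a uniform vector, then $|f(a+h\zeta)|\ge(h\tau/8)^{kd}|f|$ except with probability $2kd\tau$.*

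*Proof.* (a) By the Schwartz–Zippel lemma, $W+\Xi$ is singular with probability at most $s\tau$. Fix all entries except $\Xi_{ji}$. By Cramer's rule, the $(i,j)$ entry of the inverse, when it exists, is zero or has the form $1/(\Xi_{ji}-a)$ with $a$ fixed. Now apply (2.1) to each entry.

(b) Let $M_1$ be an $s\times s$ submatrix of $M$ whose determinant has maximal modulus. Then $M=QM_1$, where $Q$ contains an identity submatrix and has entries of modulus at most one. Hence $\sigma_{\min}(M_1)\ge\sigma_{\min}(M)/r$. Moreover, $\Omega Q$ is the sum of a uniform matrix and a matrix independent of it, so (a) applies.

(c) Consider one variable, and put $t=a+h\zeta$, so that $|t|\le2$. Except with probability $2d\tau$, every root $t_j$ satisfies $|t-t_j|\ge h\tau$. Distinguishing $|t_j|\le4$ from $|t_j|>4$ then gives

$$|t-t_j|\ge\frac{h\tau}{4}\max(1,|t_j|)\ge\frac{h\tau}{8}(1+|t_j|).$$

Since $|f|$ is at most the modulus of the leading coefficient times $\prod_j(1+|t_j|)$, the claim follows. For $k$ variables, substitute them one at a time, applying this bound to a univariate coefficient polynomial that contains a largest coefficient. ∎

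Let $h$ be the largest power of two not exceeding $\varepsilon/(12kn)$. Round the real and imaginary parts of the entries of each $T_i$ to multiples of $h$, which changes $T_i$ by at most $nh$. Then add $h\Xi$ to $T_0$, where $\Xi$ is uniform. Independently draw a uniform vector $\zeta$, and define the grid

$$\Gamma=\{a+h\zeta:\ a\in(h\mathbb Z[i])^k,\ |a_j|\le1\}.$$

Every admissible $x$ can be rounded to a point of $\Gamma$ by changing each coordinate by at most $3h$. Together, these modifications change $T(x)$ by at most $(2+5k)nh\le\varepsilon/2$. From now on $T$ denotes the modified family. It satisfies $\|T_i\|\le2$, and $\|T(x)\|\le5k$ on $\Gamma$.

The grid has $2^{O(L)}$ points, whatever the value of $\tau$, and it is never enumerated. We call an event *negligible* if its probability is at most $n^{O(1)}\tau$, with an exponent depending only on $k$. The proof will exclude $O(L|\Gamma|)$ negligible events. We fix $\tau=2^{-c_1L}$, with $c_1$ so large that their total probability is at most $\varepsilon$.

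By Lemma 2.2(a), we may thus assume that

$$\|T(x)^{-1}\|\le\kappa:=\frac{n}{h\tau}=2^{O(L)}\qquad\text{for }x\in\Gamma\cup\{0\}. \tag{2.2}$$

It now suffices to compute, for $x\in\Gamma$, a vector $z$ with

$$\|z-T(x)^{-1}b\|\le\varepsilon/(100k^2). \tag{2.3}$$

Indeed, (2.3) gives $\|z\|\ge1/(10k)$ and $\|b-T(x)z\|\le\varepsilon/(20k)$. Hence $E=(b-T(x)z)z^H/\|z\|^2$ satisfies $(T(x)+E)z=b$ and $\|E\|\le\varepsilon/2$.

## 3. A bounded decomposition of the inverse.

In this section we decompose $T(x)^{-1}$ into a part of low degree and a part of low rank, both of moderate norm on all of $\Gamma$.

Let $c_2$ be a constant, to be fixed in Lemma 3.3, and let $c_2L\le s\le n$. Put

$$d=\lceil c_2nL/s\rceil\le n,\qquad N=d^k,\qquad m=knd^{k-1},\qquad \lambda=16m/N=16kn/d .$$

Let $\mathcal P$ be the space of polynomials of degree less than $d$ in each variable. We identify its elements with their coefficient rows in $\mathbb C^{1\times N}$. The first step is a division with remainder.

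**LEMMA 3.1.** *Every $p\in\mathcal P^{1\times n}$ can be written as $p=uT+r$, where $u\in\mathcal P^{1\times n}$ and $r$ contains only the $kd^{k-1}$ monomials in which one exponent equals $d$ and the others are smaller. The maps $p\mapsto u$ and $p\mapsto r$ are linear and have norm $2^{O(dL)}$ on coefficient vectors.*

*Proof.* Let $u$ be the truncation to $\mathcal P$ of the power series of $pT^{-1}$ at $0$. Then $r=(pT^{-1}-u)T$ contains no monomial of $\mathcal P$. Since $r=p-uT$ and $T$ is affine, only the stated monomials can occur. By (2.2), a Taylor coefficient of $T^{-1}$ of total degree $t$ has norm at most $\kappa(2k\kappa)^t$. Only $t<kd$ is needed. ∎

The remainder has $m$ coefficients. Hence there are matrices $R_1,\dots,R_n\in\mathbb C^{N\times m}$ such that the remainder of $fe_j^T$, for $f\in\mathcal P$, has coefficient row $fR_j$. Next we choose a basis of $\mathcal P$ in which no direction contributes too much to the remainders.

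**LEMMA 3.2.** *Let $\delta<1$ be a power of two with $1+\delta^{-1}\sum_j\|R_j\|^2\le\delta^{-2}$. In time polynomial in $n$, $L$ and $\log(1/\delta)$ one can compute $V\in\mathbb C^{N\times N}$ with $\delta^{1/8}\le\|V\|\le1$ such that*

$$S_j=VR_j,\qquad W=\delta I+\sum_{j=1}^nS_j^HS_j,\qquad K=\sum_{j=1}^nS_jW^{-1}S_j^H$$

*satisfy $K\preceq2\lambda I$.*

*Proof.* Start with $V=I$. While $\|K\|>2\lambda$, choose a unit vector $v$ with $v^HKv\ge\lambda$, and replace $V$ by $(I-\frac12vv^H)V$. This halves $|\det V|$ and preserves $\|V\|\le1$. It replaces $W$ by $W-\frac34\sum_jS_j^Hvv^HS_j$, and so multiplies $\det W$ by

$$\det\Big(I-\tfrac34\sum_jW^{-1/2}S_j^Hvv^HS_jW^{-1/2}\Big)\le\exp\big(-\tfrac34v^HKv\big)\le2^{-\lambda}.$$

Initially $\det W\le\delta^{-m}$, and always $\det W\ge\delta^m$. The number of steps is therefore at most

$$(2m/\lambda)\log_2(1/\delta)=(N/8)\log_2(1/\delta).$$

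At termination $\|V\|\ge|\det V|^{1/N}\ge\delta^{1/8}$.

Because of the gap between $\lambda$ and $2\lambda$, we can take $v=y/\|y\|$, where $y$ is an approximate dominant eigenvector of $K$ with $O(L)$-bit Gaussian integer entries. Then $vv^H$ is rational, and each step adds only $O(L)$ bits to the numerators and the common denominator of $V$. Exact arithmetic thus takes polynomial time. ∎

In this basis, $s$ random combinations of the $n$ coordinates reproduce all the remainders. For a row $g\in\mathbb C^{1\times n}$, write $S(g)=\sum_jg_jS_j$.

**LEMMA 3.3.** *Let $X\in\mathbb C^{s\times n}$ have independent entries, uniformly distributed on $\{\pm1,\pm i\}$, and let $X_{(1)},\dots,X_{(s)}$ be its rows. If $c_2$ is sufficiently large, then, except with probability $\tau$,*

$$W_X:=\delta I+\frac1s\sum_{a=1}^sS(X_{(a)})^HS(X_{(a)})\succeq\frac12W .$$

*Proof.* Put $\hat S_j=S_jW^{-1/2}$. For a random row $g$, let

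$$Q=W^{-1/2}\big(\delta I+S(g)^HS(g)\big)W^{-1/2}=I+\sum_{j\ne l}\bar g_jg_l\,\hat S_j^H\hat S_l .$$

Then $Q\succeq0$ and $\mathbb EQ=I$. Since $\mathbb Eg_j=\mathbb Eg_j^2=0$, Lemma 3.2 gives

$$\mathbb E(Q-I)^2=\sum_{j\ne l}\hat S_j^H\hat S_l\hat S_l^H\hat S_j\preceq\sum_j\hat S_j^HK\hat S_j\preceq2\lambda I .$$

Thus $\mathbb EQ^2\preceq\sigma I$ with $\sigma=1+2\lambda$. For $t>0$ we have $e^{-tQ}\preceq I-tQ+t^2Q^2/2$, and therefore $\|\mathbb Ee^{-tQ}\|\le\exp(-t+t^2\sigma/2)$.

Let $Q_1,\dots,Q_s$ correspond to the rows of $X$. The Golden–Thompson inequality $\operatorname{tr}e^{H_1+H_2}\le\operatorname{tr}(e^{H_1}e^{H_2})$ for Hermitian matrices, applied repeatedly, yields

$$\mathbb E\operatorname{tr}\exp\Big(-t\sum_aQ_a\Big)\le m\exp(-st+st^2\sigma/2).$$

By Markov's inequality with $t=1/(2\sigma)$, the probability that $\lambda_{\min}(\sum_aQ_a)\le s/2$ is at most $m\exp(-s/(8\sigma))$. Finally, $\sigma\le(1+32k)s/(c_2L)$ and $m\le kn^k$, so this is at most $\tau$ for large $c_2$. ∎

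We can now prove the decomposition.

**THEOREM 3.4.** *Let $\beta\ge L$ be an integer. In time polynomial in $n$, $L$ and $\beta$ one can compute $X\in\{\pm1,\pm i\}^{s\times n}$ and*

$$q\in\mathcal P,\qquad P\in\mathcal P^{n\times s},\qquad U\in\mathcal P^{n\times n},$$

*with Gaussian rational coefficients of modulus at most $2^{O(dL)}$, such that the following holds outside $O(|\Gamma|)$ negligible events. At every point of $\Gamma$, the matrices $\Phi=P/q$ and $\Psi=U/q$ satisfy*

$$\|I-\Phi X-\Psi T\|\le2^{-\beta},\qquad\|\Phi\|+\|\Psi\|\le2^{O(L)},\qquad|q|\ge2^{-O(dL+\beta)}. \tag{3.1}$$

*The implied constants do not depend on $\beta$.*

*Proof.* Put $\delta=2^{-c_3(dL+\beta)}$. For large $c_3$, Lemma 3.1 shows that Lemma 3.2 applies. Let $\varphi(x)$ be the column of $N$ polynomials whose coefficient rows are the rows of $V$. For rows $c\in\mathbb C^{1\times N}$ and $g\in\mathbb C^{1\times n}$, the remainder of $(c\varphi)g$ has coefficient row $cS(g)$.

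Draw $X$ as in Lemma 3.3 and a uniform row $w\in\mathbb R^{1\times N}$. Define

$$q=w\varphi,\qquad y_j=wS_jW_X^{-1},\qquad c_{ja}=\tfrac1s\,y_jS(X_{(a)})^H,\qquad P_{ja}=c_{ja}\varphi .$$

The definition of $W_X$ gives

$$wS_j=\delta y_j+\sum_ac_{ja}S(X_{(a)}). \tag{3.2}$$

Since $W_X\succeq W/2$ and $S_j^HS_j\preceq W$, it also gives

$$\delta\|y_j\|^2+s\sum_a\|c_{ja}\|^2=wS_jW_X^{-1}S_j^Hw^H\le2\|w\|^2\le2N. \tag{3.3}$$

By (3.2), row $j$ of $qI-PX$ has remainder $\delta y_j$. Hence

$$qI-PX=UT+R, \tag{3.4}$$

where by (3.3) each row of $R$ has coefficient norm at most $\sqrt{2N\delta}$. The bounds on the coefficients of $q$, $P$ and $U$ follow from $\|V\|\le1$, (3.3) and Lemma 3.1.

It remains to bound $q$ from below on $\Gamma$. The matrix $V$ has an entry of modulus at least $\delta^{1/8}/N$, and $V$ does not depend on $\zeta$. Apply Lemma 2.2(c) to the component of $\varphi$ that contains this entry. Then apply (2.1) to the entry of $w$ that multiplies a largest component of $\varphi(x)$. Outside two negligible events for each $x\in\Gamma$, we obtain

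$$|q(x)|\ge\tau\|\varphi(x)\|_\infty\ge2^{-O(dL)}\delta^{1/8}. \tag{3.5}$$

The first inequality in (3.5), together with (3.3), gives $\|\Phi(x)\|\le N\sqrt{2n}/\tau=2^{O(L)}$. Points of $\Gamma$ have coordinates of modulus at most $2$, so the second inequality gives

$$\|R(x)/q(x)\|\le2^{O(dL)}\delta^{3/8}\le2^{-\beta}$$

for large $c_3$. Dividing (3.4) by $q$ proves the first bound in (3.1). Finally, $\Psi=(I-\Phi X-R/q)T^{-1}$ has norm $2^{O(L)}$ by (2.2). ∎

Note that $q(x)$ may be exponentially small. The balanced basis ensures that the numerators are then small as well.

## 4. Computation of $T(x)^{-1}b$.

We now apply Theorem 3.4 for a geometric sequence of values of $s$. We fix $\beta=c_4L^2$, where $c_4$ is chosen last. In this section $F\approx F'$ means that $\|F-F'\|\le2^{O(L)-\beta}$ on $\Gamma$, with a constant independent of $c_4$.

### 4.1. The multilevel recursion.

Let $s_\ell=\lceil n/2^\ell\rceil$, and let $J$ be the first index with $s_J\le n^{2/\theta}$. Then $1\le J\le L$ and $s_J>n^{2/\theta}/2$. We assume that $s_J\ge c_2L$; the remaining case is treated in section 4.3.

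For $\ell=1,\dots,J$, Theorem 3.4 with $s=s_\ell$ gives $X_\ell,\Phi_\ell,\Psi_\ell$. Applied to the transposed family, it gives $Y_\ell\in\mathbb C^{n\times s_\ell}$ and $\Phi'_\ell,\Psi'_\ell$ with $I\approx Y_\ell\Phi_\ell'+T\Psi_\ell'$. By (2.2),

$$T^{-1}\approx\Psi_\ell+\Phi_\ell X_\ell T^{-1},\qquad T^{-1}\approx\Psi'_\ell+T^{-1}Y_\ell\Phi'_\ell. \tag{4.1}$$

Put $X_0=Y_0=I$ and $Z_\ell=X_\ell T^{-1}Y_\ell$, so that $Z_0=T^{-1}$. Insert the second relation of (4.1) into the first, and multiply by $X_{\ell-1}$ on the left and $Y_{\ell-1}$ on the right. This gives

$$Z_{\ell-1}\approx F_{\ell1}+F_{\ell2}\,(F_{\ell3}+Z_\ell F_{\ell4}), \tag{4.2}$$

where

$$F_{\ell1}=X_{\ell-1}\Psi_\ell Y_{\ell-1},\quad F_{\ell2}=X_{\ell-1}\Phi_\ell,\quad F_{\ell3}=X_\ell\Psi'_\ell Y_{\ell-1},\quad F_{\ell4}=\Phi'_\ell Y_{\ell-1}.$$

For the last level, we drop the index $J$ and define

$$M=\begin{bmatrix}I-X\Phi\\ T\Phi\end{bmatrix},\qquad H=\begin{bmatrix}X\Psi Y\\ (I-T\Psi)Y\end{bmatrix}.$$

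By (4.1), $T^{-1}Y\approx\Psi Y+\Phi Z_J$. Multiplying this by $X$ and by $T$ shows that $MZ_J\approx H$. The exact identity

$$\begin{bmatrix}I&XT^{-1}\end{bmatrix}M=I$$

shows that $\sigma_{\min}(M)\ge2^{-O(L)}$ on $\Gamma$.

Draw a uniform $s_J\times(s_J+n)$ matrix $\Omega$, and put $F_5=\Omega M$ and $F_6=\Omega H$. By Lemma 2.2(b), outside one negligible event for each grid point,

$$\|F_5^{-1}\|\le2^{O(L)},\qquad Z_J\approx F_5^{-1}F_6 . \tag{4.3}$$

Each of the matrices $F$ belonging to level $\ell$ has at most $2s_\ell$ rows and columns, and norm $2^{O(L)}$ on $\Gamma$. It is a polynomial matrix divided by one of the two scalar denominators of that level. The degree in each variable is at most

$$d_\ell=\lceil c_2nL/s_\ell\rceil=\tilde O(n^{1-2/\theta})\le\tilde O(n^{1/3}). \tag{4.4}$$

Only these small matrices are stored.

### 4.2. Evaluation of the rational matrices.

The monomial coefficients must be kept to about $d_\ell$ digits, which is too expensive to do naively for every entry. We give two remedies. The first evaluates a few entries in long arithmetic and recovers the others from them, as in empirical interpolation [4]. The second follows [18].

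**LEMMA 4.1.** *Let $d\le n$, $t\le n^{O(1)}$ and $\chi=\Theta(dL+\beta)$. Let $q,f_1,\dots,f_t$ have degree at most $d$ in each variable and Gaussian rational coefficients of modulus at most $2^\chi$. Suppose that $|q|\ge2^{-\chi}$ and $|f_j|\le2^{O(L)}|q|$ on $\Gamma$. After polynomial-time preprocessing, all quotients $f_j(x)/q(x)$ can be computed to within $2^{-\beta}$ at any $x\in\Gamma$, using either*

(a) *$\tilde O(td^k+d^{2k+1})$ bit operations and stored bits, or*

(b) *$\tilde O(td)$ bit operations and $\tilde O(td^{k+1})$ stored bits.*

*Proof.* By the lower bound on $|q|$, rounding the coefficients to $O(\chi)$ bits changes the quotients by less than $2^{-\beta-1}$, or by any prescribed $2^{-O(\beta)}$. Note that $\chi=\tilde O(d)$.

(a) Working with the exact coefficients, choose among the $f_j$ a basis of their span. It has at most $(d+1)^k$ elements. If some $f_j$ has a coordinate of modulus greater than $2$ in this basis, exchange it for the corresponding basis element. This more than doubles the modulus of a fixed nonzero maximal minor of the coefficient matrix of the basis. After clearing denominators, such minors are Gaussian integers of polynomial length. The process therefore stops after polynomially many exchanges, with all coordinates bounded by $2$.

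Store $q$ and the basis to $O(\chi)$ bits, and the coordinates to $O(\beta)$ bits. Given $x$, compute the quotients of the basis elements by $q$ in $O(\chi)$-bit arithmetic, at cost $\tilde O(d^{2k+1})$. These quotients are at most $2^{O(L)}$ in modulus, because the basis elements are among the $f_j$. Hence their $t$ linear combinations can be formed in $O(\beta)$-bit arithmetic, at cost $\tilde O(td^k)$.

(b) Every $x\in\Gamma$ has the form $h\tau\xi$, where $\xi\in\mathbb Z[i]^k$ has $O(L)$-bit entries. After rounding and scaling by a power of two, each $f_j(x)$, and likewise $q(x)$, is the value at $\xi$ of a polynomial over $\mathbb Z[i]$. This value has $O(\chi)$ bits.

By the prime number theorem for arithmetic progressions, such a value is determined by its residues modulo the primes $\pi\equiv1\pmod4$ up to a bound $O(\chi)$. For these primes $\mathbb Z[i]/(\pi)\cong\mathbb F_\pi\times\mathbb F_\pi$. For each prime and each of the two factors, tabulate the reduced polynomial on $\mathbb F_\pi^k$. This takes $\tilde O(\chi^{k+1})$ bits per polynomial.

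Given $x$, reduce $\xi$ modulo the primes, read the residues, and reconstruct the value by fast Chinese remaindering [15, Chapter 10]. Including the division by $q(x)$, this costs $\tilde O(\chi)$ per polynomial. ∎

### 4.3. Proof of Theorem 2.1.

The reduction draws $\Xi$ and $\zeta$, constructs the matrices $F$ of section 4.1 in exact arithmetic, and preprocesses their entries by Lemma 4.1. It uses part (a) of the lemma if $k=2$, and part (b) otherwise. This takes polynomial time and excludes $O(L|\Gamma|)$ negligible events. None of these events involves $b$.

To solve a system, round $x$ to $\Gamma$, evaluate the matrices $F$, put $b_0=b$, and compute

$$\begin{aligned}
b_\ell&=F_{\ell4}b_{\ell-1}, &&\ell=1,\dots,J,\\
z_J&=F_5^{-1}F_6b_J,\\
z_{\ell-1}&=F_{\ell1}b_{\ell-1}+F_{\ell2}(F_{\ell3}b_{\ell-1}+z_\ell), &&\ell=J,\dots,1,
\end{aligned} \tag{4.5}$$

in fixed-point arithmetic with $O(\beta)$ bits.

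To invert $F_5$, take a power of two $\alpha$ with $\|F_5\|^2\le\alpha\le2^{O(L)}$, and use

$$F_5^{-1}=\alpha^{-1}\prod_{j\ge0}\big(I+E_0^{2^j}\big)F_5^H,\qquad E_0=I-F_5^HF_5/\alpha .$$

By (4.3), $\|E_0\|\le1-2^{-O(L)}$, so $O(L)$ factors suffice. Each squaring and each factor magnifies rounding errors by a bounded amount, for a total of $2^{O(L)}$. The inversion thus has error $2^{O(L)-\beta}$ and costs $\tilde O(s_J^\theta)=\tilde O(n^2)$. If $s_J<c_2L$, then $n=O(L^{3/2})$, and we simply invert $T(x)$ itself in this way.

*Accuracy.* All matrices in (4.5) have norm $2^{O(L)}$, so $\|b_\ell\|\le2^{O(\ell L)}$. By (4.2) and (4.3), the errors $\epsilon_\ell=\|z_\ell-Z_\ell b_\ell\|$ of the computed vectors satisfy

$$\epsilon_J\le2^{O(JL)-\beta},\qquad\epsilon_{\ell-1}\le2^{O(L)}\epsilon_\ell+2^{O(JL)-\beta}.$$

Since $J\le L$, we get $\epsilon_0\le2^{O(L^2)-\beta}$, with a constant independent of $c_4$. For large $c_4$ the vector $z=z_0$ satisfies (2.3), and hence has backward error at most $\varepsilon$ for the original system.

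*Cost.* The matrix–vector products cost $\tilde O(\sum_\ell s_\ell^2)=\tilde O(n^2)$. Level $\ell$ has $t=O(s_\ell^2)$ entries to evaluate. If $k=2$, Lemma 4.1(a) and (4.4) bound both time and storage for that level by

$$\tilde O(s_\ell^2d_\ell^2+d_\ell^5)=\tilde O(n^2+n^{5/3}).$$

If $k\ge3$, Lemma 4.1(b) gives time $\tilde O(s_\ell^2d_\ell)=\tilde O(ns_\ell)$ and storage

$$\tilde O(s_\ell^2d_\ell^{k+1})=\tilde O(n^2d_\ell^{k-1})\le\tilde O\big(n^{2+(k-1)(1-2/\theta)}\big).$$

Summing over the at most $L$ levels completes the proof. ∎

## 5. Application to the $H_\infty$-norm.

We first apply Theorem 2.1 to the method of [14]. We then show that for parameter-dependent systems the norm itself can be tabulated.

### 5.1. The implicit determinant method.

With a fixed bordering vector, the matrix used in [14] has order $2\nu+p+1$ and is affine in $(\gamma^2,\omega)$. After one reduction of size $\tilde O((\nu+p)^2)$, each of the five linear systems in a Newton step is solved with small normwise backward error in $\tilde O((\nu+p)^2)$ bit operations. The factor $p$ in the staircase bound is thus replaced by a polylogarithmic one.

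Theorem 2.1(a) also covers the frequency response of a delay system, since $sI-A_0-e^{-\varrho s}A_1$ is affine in $(s,e^{-\varrho s})$. Part (b) covers every matrix function $\sum_{i=0}^kf_i(\mu)T_i$ with a fixed number of terms, once the scalars $f_i(\mu)$ have been evaluated.

### 5.2. Parameter-dependent systems.

If the reduced form may have an unspecified polynomial size, more can be read from it. The argument below combines point location by cylindrical decomposition [8] with Yomdin's subdivision at the zeros of a high derivative [27]. Related results are the parametrizations with polylogarithmically many charts in [6], the univariate data structure in [22], and the cylindrical description of the norm for one parameter in [11].

**THEOREM 5.1.** *Fix $k$. Let $A(x),B(x),C(x),D(x)$ be affine in $x\in[0,1]^k$, with Gaussian rational coefficients of total length $\Lambda$ in dense encoding. Let $G_x$ be the transfer matrix, and put $\|G_x\|_\infty=\infty$ if $A(x)$ is not stable. Let $0<\varepsilon\le1/2$ be a power of two, and put $L=\lceil\log_2(\Lambda/\varepsilon)\rceil$.*

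*A randomized algorithm computes in time $(\Lambda L)^{O(1)}$ a table that has the following property with probability at least $1-\varepsilon$. For every $x\in[0,1]^k$ there is $x'\in[0,1]^k$ with $\|x-x'\|_\infty\le\varepsilon$ such that each of the following numbers can be computed to within $\varepsilon$ in $L^{O(1)}$ bit operations:*

(a) *$\min\{\|G_{x'}\|_\infty,1/\varepsilon\}$;*

(b) *any prescribed entry of $A(x')^{-1}$, provided that $\|A(x')^{-1}\|\le1/\varepsilon$.*

Thus the global maximum over frequency is available in polylogarithmic time, and the whole inverse in nearly quadratic time. The exponents depend on $k$, and the table is far larger than the reduced form of Theorem 2.1.

We use the following facts [9, 5], with integer polynomials encoded densely. For a fixed number of variables, one can compute in polynomial time a cylindrical algebraic decomposition on whose cells given polynomials have constant signs, together with quantifier-free descriptions of the cells. One can likewise eliminate the quantifiers from a first-order formula over the reals.

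**LEMMA 5.2.** *Fix $k\ge0$. Let the graph of $F:[0,1]^k\to[-1,1]$ be defined by a quantifier-free formula of length $\Lambda\ge2$, and let $\beta\ge\log_2\Lambda$ be an integer. In time $(\Lambda\beta)^{O(1)}$ one can compute a table with the following property. For all $x$ outside a set of measure at most $2^{-\beta}$, the value $F(x)$ can be computed to within $2^{-\beta}$ in $\beta^{O(1)}$ bit operations, from the table and $O(\beta)$ digits of $x$.*

*Proof.* We use induction on $k$. For $k=0$ we store an approximation of one algebraic number. For $k\ge1$, write $x=(u,t)$ with $t\in[0,1]$, let $y$ be the value variable, and put $r=\beta+1$.

*Breakpoints.* Take the polynomials in the formula and all their $y$-derivatives. For each such polynomial $P$, implicit differentiation gives a polynomial $P^*$, computable in polynomial time, such that

$$\partial_t^{r+1}y=P^*/P_y^{2r+1}$$

along any branch of $P=0$ with $P_y\ne0$. Compute a cylindrical decomposition for all the $P$, all the $P^*$, and the polynomials $x_i$ and $x_i-1$.

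Over each cell of $[0,1]^k$, the graph of $F$ is a single section. At a point of this section, some polynomial of the formula vanishes without vanishing identically in $y$, since the formula is false for nearby $y$. A suitable $y$-derivative $P$ therefore satisfies $P=0$ and $P_y\neq0$ at that point, and by sign invariance on the whole section.

Let $0=t_0(u)\le\dots\le t_J(u)=1$ be the sections in the variable $t$ over $u$, padded with ones so that $J=(\Lambda\beta)^{O(1)}$ does not depend on $u$. Between consecutive breakpoints, $F(u,\cdot)$ is smooth and its $r$th derivative is monotone.

*Interpolation.* Suppose that $t_j(u)<t_{j+1}(u)$, and put

$$f(\sigma)=F\big(u,(1-\sigma)t_j(u)+\sigma t_{j+1}(u)\big).$$

Let $\sigma$ have distance at least $\mu$ from $\{0,1\}$. Since $|f|\le1$, differences of order $r$ with step $\mu/(2r)$ give a point on each side of $\sigma$ at which $|f^{(r)}|\le(4r/\mu)^r$. By monotonicity, this bound also holds at $\sigma$. Hence, on an interval at distance $\mu$ from $\{0,1\}$ and of length at most $\mu/32$, interpolation at $r$ equispaced nodes has error at most

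$$(\mu/32)^r(4r/\mu)^r/r!\le(3/8)^r\le2^{-\beta-1}. \tag{5.1}$$

Put $\rho=2^{-\beta}/(4J+4)$. Choose $O(\beta)$ such intervals, with rational endpoints and length $\Omega(\rho)$, whose middle halves cover $[\rho,1-\rho]$.

*The table.* Consider the functions $t_j(u)$ and the node values $F(u,(1-\sigma_a)t_j(u)+\sigma_at_{j+1}(u))$, for all $j$ and all nodes $\sigma_a$. These are $(\Lambda\beta)^{O(1)}$ functions from $[0,1]^{k-1}$ to $[-1,1]$. Quantifier elimination gives formulas of polynomial length for their graphs. Tabulate each of them by induction, with $\beta'=c\beta$ for a large constant $c$.

*Evaluation.* Exclude the points $(u,t)$ for which $u$ is exceptional for one of these functions, or $t$ is within $\rho$ of some $t_j(u)$. For large $c$ they have measure at most $2^{-\beta}$. At any other point, binary search with the approximate breakpoints finds the correct $j$. The relative position $\sigma\in[\rho,1-\rho]$ is obtained with error $O(2^{-\beta'}/\rho)$, which identifies an interval containing it. We then evaluate the $r$ node values and interpolate.

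The Lagrange polynomials and their derivatives are bounded by $2^{O(\beta)}$ on the interval, independently of $c$. For large $c$, the evaluation errors therefore add at most $2^{-\beta-1}$ to (5.1). The evaluation makes $O(\beta)$ recursive calls, which proves the bound on its cost. ∎

*Proof of Theorem 5.1.* Let $\nu$ be the order of $A$. For stable $A(x)$, block elimination in (1.2) gives

$$\det\mathcal H(\gamma,\omega)=(-1)^\nu\,|\det(A(x)-i\omega I)|^2\det\big(G_x(i\omega)^HG_x(i\omega)-\gamma^2I\big).$$

Hence $\|G_x\|_\infty$ is the supremum of those $\gamma$ for which $\det\mathcal H(\gamma,\omega)=0$ for some real $\omega$. Stability means that $\det(sI-A(x))\ne0$ whenever $\operatorname{Re}s\ge0$. These determinants, and the cofactors of $A(x)$, are polynomials in a fixed number of real variables. They can be computed in polynomial time by interpolation.

After quantifier elimination, Lemma 5.2 therefore applies to $\min\{\varepsilon\|G_x\|_\infty,1\}$. It also applies to the real and imaginary parts of the entries of $\varepsilon A(x)^{-1}$, clipped to $[-1,1]$ and set to zero at singular points. The union of the exceptional sets has measure at most $(2\nu^2+1)2^{-\beta}$.

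Partition $[0,1]^k$ into cubes of side $h=\varepsilon/2$. Draw one vector $\zeta$ from the continuous uniform distribution on $[0,1]^k$; only $O(\beta)$ of its digits need be generated. For $x$ in the cube with lowest corner $a$, put $x'=a+h\zeta$. The probability that any of these points is exceptional is at most $(2\nu^2+1)2^{-\beta}h^{-k}$. A suitable $\beta=O(L)$ makes this at most $\varepsilon$ and gives the required accuracy. ∎

## 6. Conclusions.

We have shown that, after a randomized polynomial-time reduction, dense linear systems with any fixed number of parameters can be solved backward stably in nearly quadratic time. For two parameters the reduced form also has nearly quadratic size, so it plays the role that Hessenberg and staircase forms play for one.

The results are complexity bounds, and we report no numerical experiments. The reduction has not been optimized and is much more expensive than a staircase reduction. It pays off only over many solves and does not speed up a single computation of the $H_\infty$-norm. The backward error is normwise and need not preserve Hermitian structure. It remains open whether the reduction can be carried out in nearly cubic time, and whether a reduced form of nearly quadratic size exists for three or more parameters.
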